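# How Hard Is Guarded Free Choice Permission?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Governatori and Rotolo proposed six classical deontic systems with a guarded form of free choice permission. We determine their complexity. The weakest system, $\mathbf{FCP_2}$, has two guarded axioms and two consistency axioms, one of which is $\mathbf{D_w}$: $\neg(\mathbf Op\wedge\mathbf O\neg p)$. We show that its satisfiability problem at modal depth $d$ is $\Sigma^p_{2d+1}$-complete, and hence $\Sigma^p_3$-complete for formulas without nested operators. Some such formulas, with $O(n^2)$ symbols, need models with $2^n$ worlds or Hilbert proofs with $2^n$ lines. The phenomenon is isolated. Each guard, and $\mathbf{D_w}$, can be dropped, kept, or strengthened to its rule form, and the 26 resulting systems other than $\mathbf{FCP_2}$ are NP-complete at every fixed depth. The six original systems turn out to be three, all PSPACE-complete at unbounded depth.

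## 1 Introduction and Background

Free choice permission is the principle that permitting a disjunction permits each disjunct. In a monotonic deontic logic, it lets one permission yield all others. Governatori and Rotolo [6] therefore work in classical modal logic [2] and place guards on the principle. Write $\mathbf{P_s}$ for strong permission, $\mathbf Fp$ for the prohibition $\mathbf O\neg p$, and $\mathbf{P_w}p$ for the weak permission $\neg\mathbf Fp$. Their weakest system, $\mathbf{FCP_2}$, is given by replacement of equivalents and four schemata:

$$
\begin{array}{ll}
\mathbf{AFCP_O} & \mathbf{P_s}(p\vee q)\wedge\mathbf Fp\to\mathbf{P_s}q\\
\mathbf{AFCP_P} & \mathbf{P_s}(p\vee q)\wedge\mathbf{P_w}p\wedge\mathbf{P_w}q\to\mathbf{P_s}p\wedge\mathbf{P_s}q\\
\mathbf{D_s} & \neg(\mathbf{P_s}p\wedge\mathbf Fp)\\
\mathbf{D_w} & \neg(\mathbf Op\wedge\mathbf O\neg p)
\end{array}
$$

Five further systems use stronger guards or add monotonicity. The paper gives completeness theorems for all six. There are three natural ways of trying to improve a completeness theorem.

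- **Problem 1: Decision Problem.** Can the systems be decided as cheaply as other deontic logics? At each fixed modal depth, satisfiability is NP-complete for the minimal classical logic $\mathbf E$ and for the minimal normal logic $\mathbf K$ [16, 8].
- **Problem 2: Small Model Problem.** At fixed depth, do satisfiable formulas have models of polynomial size?
- **Problem 3: Short Proof Problem.** If propositional reasoning is free, do polynomially many deontic steps suffice?

For $\mathbf{FCP_2}$ the answers are negative, already at depth one. The first answer assumes that the polynomial hierarchy does not collapse, and the other two are unconditional. Table 1 gives the exact complexities.

| System | Depth 1 | Fixed depth $d$ | Unbounded depth |
|---|---|---|---|
| $\mathbf{FCP_2}=\mathbf{FCP_4}$ | $\Sigma^p_3$ | $\Sigma^p_{2d+1}$ | PSPACE |
| $\mathbf{FCP_1}=\mathbf{FCP_5}$ | NP | NP | PSPACE |
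| $\mathbf{FCP_3}=\mathbf{FCP_6}$ | NP | NP | PSPACE |

*Table 1: Satisfiability is complete for the class shown.*

Section 2 explains where the hardness comes from, and Section 3 discusses earlier work. Section 4 defines the systems and states the results. Section 5 concludes. The proofs are in the Appendix.

## 2 Three Basic Observations

### 2.1 Permissions Aggregate Prohibitions

$\mathbf{FCP_2}$ has no axiom for combining prohibitions, but it combines them inside the scope of a strong permission. We shall see in Lemma 4.1 that it contains $\mathbf{AFCP2_P}$: $\mathbf{P_s}(p\vee q)\wedge\mathbf{P_w}p\to\mathbf{P_s}p$. We can then argue as follows.

$$
\begin{array}{lll}
1.&\mathbf{P_s}(p\vee q\vee r)\wedge\mathbf Fp\wedge\mathbf Fq&\text{Hyp.}\\
2.&\mathbf{P_w}(p\vee q)&\text{Hyp.}\\
3.&\mathbf{P_s}(p\vee q)&1,2,\ \mathbf{AFCP2_P}\\
4.&\mathbf{P_s}q&1,3,\ \mathbf{AFCP_O}\\
5.&\bot&1,4,\ \mathbf{D_s}
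\end{array}
$$

Hence line 1 implies $\mathbf F(p\vee q)$.

### 2.2 Conflicts Must Be Exact

Without monotonicity, $\mathbf{D_w}$ applies only when one forbidden proposition is exactly the complement of another.

**Example 2.1.** A delivery takes place on exactly one day from Monday to Saturday. Four things are forbidden: delivering on Monday, on Tuesday-or-Wednesday, on Thursday-or-Friday, and on Saturday. One licence strongly permits delivery between Monday and Thursday. Another strongly permits it between Wednesday and Saturday.

In $\mathbf{FCP_2}$ the prohibitions are consistent with either licence alone, as Lemma A.3 confirms. But the first licence makes Monday-to-Wednesday forbidden, and the second does the same for Thursday-to-Saturday. Together they violate $\mathbf{D_w}$. To find the conflict, one must assemble prohibitions into two complementary halves.

### 2.3 Exact Conflicts Express a Universal Quantifier

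We shall arrange two permissions and $O(n)$ prohibitions so that there are $2^n$ ways of assembling two almost complementary halves, one for each $b\in\{0,1\}^n$. The halves for $b$ miss only worlds where a given formula $\varphi$ holds and $n$ given letters have the values $b$. Consistency then says that *for every* $b$ *there is* such a world. One modal level thus expresses two quantifier blocks, and the construction can be nested.

## 3 Related Works

### 3.1 Complexity of Non-Normal Logics

Vardi [16] showed that satisfiability in the basic classical modal logics is in NP without the aggregation axiom $\mathbf C$, and in PSPACE with it. Calculi and decision procedures for their deontic extensions are given by Orlandelli [12] and by Dalmonte et al. [3].

Ladner [10] proved that $\mathbf K$ is PSPACE-complete, and Halpern [8] proved that bounding the depth brings it down to NP. Schröder and Pattinson [14] extended the latter result to non-iterative logics with small, efficiently checkable one-step models. Das and Marin [4] obtain fragments of $\mathbf K$ complete for each level of the polynomial hierarchy, by measuring alternation in proof search. In $\mathbf{FCP_2}$, modal depth alone produces such a hierarchy.

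We borrow three ideas. The reduction to one-step problems in Lemma A.1 is standard [11, 14, 16]. The passage from small one-step models to NP is that of [14]. Copying truth values from a world to the next level follows [10]. The new ingredients are the encoding of a universal block by exact conflicts and the analysis of the guards.

### 3.2 Computing Permissions and Counting Proof Steps

Strong permission has been studied computationally in defeasible logic [5], and guarded free choice has been treated in defeasible and default settings [7, 13]. Those works use other consequence relations. We know of no earlier complexity classification for the Hilbert systems of [6].

Hrubeš [9] obtained exponential lower bounds for proofs in normal modal logics by counting instances of one modal axiom. We use the same measure. His argument uses monotone circuits, whereas ours constructs models directly.

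## 4 Twenty-Seven Deontic Systems and Their Complexity

### 4.1 Language, Axioms and Inference Rules

Formulas are built from letters using the Boolean connectives, $\mathbf O$ and $\mathbf{P_s}$. The *depth* of a formula is its maximal nesting of modal operators. A formula is *flat* if its depth is at most one. A *deontic literal* is $\mathbf Op$, $\mathbf{P_s}p$, or the negation of one of these, with $p$ propositional.

Every system has all tautologies as axioms. Its rules are modus ponens and $\mathbf{RE}$: from $\vdash p\leftrightarrow q$ infer $\vdash\Box p\leftrightarrow\Box q$, for $\Box\in\{\mathbf O,\mathbf{P_s}\}$. For finite $\Theta$, the notation $\Theta\vdash p$ means $\vdash\bigwedge\Theta\to p$.

We consider three principles, each at two strengths.

| | Level 1 | Level 2 |
|---|---|---|
| (o) | $\mathbf{P_s}(p\vee q)\wedge\mathbf Fp\to\mathbf{P_s}q$ | $\mathbf{P_s}(p\vee q)\wedge\mathbf F(p\vee r)\to\mathbf{P_s}q$ |
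| (p) | $\mathbf{P_s}(p\vee q)\wedge\mathbf{P_w}p\to\mathbf{P_s}p$ | $\mathbf{P_s}(p\vee q)\wedge\mathbf{P_w}(p\wedge r)\to\mathbf{P_s}p$ |
| (d) | $\neg(\mathbf Fp\wedge\mathbf F\neg p)$ | $\neg(\mathbf Fp\wedge\mathbf F(\neg p\vee r))$ |

Level 1 consists of $\mathbf{AFCP_O}$, $\mathbf{AFCP2_P}$ and $\mathbf{D_w}$. Given $\mathbf{RE}$, the level 2 schemata are equivalent to the following rules, respectively:

- $\mathbf{IFCP_O}$ [6]: from $\vdash r\to\neg p$ infer $\vdash\mathbf{P_s}(p\vee q)\wedge\mathbf Or\to\mathbf{P_s}q$.
- $\mathbf{IFCP2_P}$ [6]: from $\vdash r\to p$ infer $\vdash\mathbf{P_s}(p\vee q)\wedge\mathbf{P_w}r\to\mathbf{P_s}p$.
- $\mathbf{RD}_2^+$ [3]: from $\vdash\neg(p\wedge q)$ infer $\vdash\neg(\mathbf Op\wedge\mathbf Oq)$.

In each row, level 2 implies level 1. Level 0 means that the principle is absent. For $i,j,k\in\{0,1,2\}$, let $\mathbf L_{ijk}$ have $\mathbf{D_s}$ together with (o), (p) and (d) at levels $i$, $j$ and $k$.

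In [6], $\mathbf{FCP_4}$ is $\mathbf L_{111}$ and $\mathbf{FCP_5}$ is $\mathbf L_{221}$. The system $\mathbf{FCP_1}$ is $\mathbf{FCP_5}$ with $\mathbf{IFCP2_P}$ replaced by:

- $\mathbf{IFCP_P}$: from $\vdash r\to p$ and $\vdash s\to q$ infer $\vdash\mathbf{P_s}(p\vee q)\wedge\mathbf{P_w}r\wedge\mathbf{P_w}s\to\mathbf{P_s}p\wedge\mathbf{P_s}q$.

Finally, $\mathbf{FCP_3}$ and $\mathbf{FCP_6}$ extend $\mathbf{FCP_2}$ and $\mathbf{FCP_4}$ by $\mathbf M$: $\Box(p\wedge q)\to\Box p\wedge\Box q$, for both operators.

Two points of reading matter. First, we treat the deontic premises of the rules as local assumptions, as the derivations in [6] do. Second, we take $\mathbf{D_w}$ as it appears in Section 2.3 of [6] and in its frame condition. The list in Section 4.1 of [6] prints instead a formula that follows from $\mathbf{RE}$ alone. That variant of $\mathbf{FCP_2}$ is $\mathbf L_{110}$, which Theorem 4.7 covers.

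Three inclusions that [6] states to be strict are in fact equalities.

**Lemma 4.1.** $\mathbf{FCP_2}=\mathbf{FCP_4}=\mathbf L_{111}$, $\ \mathbf{FCP_1}=\mathbf{FCP_5}=\mathbf L_{221}$, and $\mathbf{FCP_3}=\mathbf{FCP_6}$.

We use two more systems. The first is
$$\mathbf{FCP_2^+}=\mathbf{FCP_2}\oplus\mathbf O\top\oplus\neg\mathbf O\bot\oplus\neg\mathbf{P_s}\top .$$
Its last axiom is suggested in [6] as a remedy for controlled permission explosion. The second is the standard logic $\mathbf{ECD}$. Its only operator is $\mathbf O$, and its schemata are $\mathbf{D_w}$ and $\mathbf C$: $\mathbf Op\wedge\mathbf Oq\to\mathbf O(p\wedge q)$.

### 4.2 Semantics and System Properties

We use neighbourhood semantics, recording forbidden sets in place of obligatory ones.

**Definition 4.2.** A *structure* on a non-empty set $U$ is a pair $(\mathcal F,\mathcal P)$ of families of subsets of $U$. A *model* consists of a non-empty set $W$, a valuation, and a structure $(\mathcal F_w,\mathcal P_w)$ on $W$ for each $w\in W$. Writing $\|p\|$ for the truth set of $p$, we put
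$$w\models\mathbf Op\iff W\setminus\|p\|\in\mathcal F_w,\qquad w\models\mathbf{P_s}p\iff\|p\|\in\mathcal P_w .$$
An *$\mathbf L$-structure* makes the schemata of $\mathbf L$ true for all assignments of sets to their letters. An *$\mathbf L$-model* has an $\mathbf L$-structure at every world.

The schemata amount to the following conditions.

- (ds) $\mathcal F\cap\mathcal P=\emptyset$.
- (o1) If $X\cup Y\in\mathcal P$ and $X\in\mathcal F$, then $Y\in\mathcal P$.
- (o2) If $X\cup Y\in\mathcal P$ and $X\subseteq R\in\mathcal F$, then $Y\in\mathcal P$.
- (p1) If $X\subseteq Z\in\mathcal P$ and $X\notin\mathcal F$, then $X\in\mathcal P$.
- (p2) If $R\subseteq X\subseteq Z\in\mathcal P$ and $R\notin\mathcal F$, then $X\in\mathcal P$.
- (d1) No two members of $\mathcal F$ are complementary.
- (d2) No $X,Y\in\mathcal F$ have $X\cup Y=U$.

Schema $\mathbf M$ makes $\mathcal F$ closed under subsets and $\mathcal P$ closed under supersets. Schema $\mathbf C$ makes $\mathcal F$ closed under binary unions.

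**Lemma 4.3.** Each system $\mathbf L$ of Section 4.1 is sound for $\mathbf L$-models and complete for finite $\mathbf L$-models.

Let $\mathrm{Sat}(\mathbf L)$ be the set of $\mathbf L$-consistent formulas, and let $\mathrm{Sat}_d(\mathbf L)$ be its restriction to depth at most $d$. Hardness refers to polynomial-time many-one reductions.

**Theorem 4.4.** For every $d\ge1$, $\mathrm{Sat}_d(\mathbf{FCP_2})$ is $\Sigma^p_{2d+1}$-complete, and $\mathrm{Sat}(\mathbf{FCP_2})$ is PSPACE-complete. The lower bounds hold for every system between $\mathbf{FCP_2}$ and $\mathbf{FCP_2^+}$.

Detaching a single permission is already hard.

**Theorem 4.5.** Given a finite set $\Theta$ of deontic literals and a propositional formula $q$, deciding $\Theta\vdash_{\mathbf{FCP_2}}\mathbf{P_s}q$ is $\Sigma^p_2$-complete. It remains hard when $\Theta$ is consistent and consists of prohibitions and two strong permissions.

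**Theorem 4.6.** For every $n\geq1$ there are flat formulas $\mu_n$ and $\nu_n$, each with $O(n^2)$ symbols, such that:

- (a) $\mu_n$ is $\mathbf{FCP_2}$-consistent, and each $\mathbf{FCP_2}$-model satisfying it has at least $2^n$ worlds.
- (b) $\nu_n$ is a theorem of $\mathbf{FCP_2}$, and each proof of it contains at least $2^n$ distinct instances of $\mathbf{D_w}$. In any other axiomatisation of $\mathbf{FCP_2}$ by finitely many schemata, with tautologies, modus ponens and $\mathbf{RE}$, its proofs have $\Omega(2^n)$ lines.
- (c) $\nu_n$ has a proof with $O(n)$ lines in $\mathbf{FCP_1}$.

Changing any coordinate of $\mathbf L_{111}$, in either direction, removes the hierarchy.

**Theorem 4.7.** Let $\mathbf L$ be $\mathbf{FCP_3}$ or one of the 26 systems $\mathbf L_{ijk}$ with $(i,j,k)\ne(1,1,1)$.

- (a) For each fixed $d$, $\mathrm{Sat}_d(\mathbf L)$ is NP-complete, and its members have $\mathbf L$-models with polynomially many worlds.
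- (b) $\mathrm{Sat}(\mathbf L)$ is in PSPACE. For $\mathbf{FCP_1}$ and $\mathbf{FCP_3}$ it is PSPACE-complete.

The proof of Theorem 4.4 also applies to a logic without strong permission.

**Corollary 4.8.** For every $d\ge1$, $\mathrm{Sat}_d(\mathbf{ECD})$ is $\Sigma^p_{2d+1}$-complete.

## 5 Conclusions

Unless the polynomial hierarchy collapses, the weakest guarded system of [6] is the hardest at every fixed positive depth. Under the same assumption, even its flat fragment has no polynomial-time reduction to propositional satisfiability, or to any problem in $\Sigma^p_2\cup\Pi^p_2$.

The cause is an interaction of three principles. The two guards aggregate prohibitions under each strong permission, while $\mathbf{D_w}$ detects only exact conflicts between the aggregates. Theorem 4.7 offers two repairs that keep consistency and avoid $\mathbf M$. One can use the rule form of either guard, or one can exclude all pairs of incompatible obligations by $\mathbf{RD}_2^+$.

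Our bounds concern local consequence with arbitrary Boolean contents. We leave open the complexity of global consequence, and that of fragments in which the operators apply only to disjunctions of literals.

## References

1. A. K. Chandra, D. C. Kozen and L. J. Stockmeyer. Alternation. *Journal of the ACM* 28, 1981.
2. B. F. Chellas. *Modal Logic: An Introduction*. Cambridge University Press, 1980.
3. T. Dalmonte, B. Lellmann, N. Olivetti and E. Pimentel. Hypersequent calculi for non-normal modal and deontic logics: countermodels and optimal complexity. arXiv:2006.05436, 2020.
4. A. Das and S. Marin. Modal logic and the polynomial hierarchy: from QBFs to K and back. *Advances in Modal Logic* 14, 2022.
5. G. Governatori, F. Olivieri, A. Rotolo and S. Scannapieco. Computing strong and weak permissions in defeasible logic. arXiv:1212.0079, 2012.
6. G. Governatori and A. Rotolo. Is free choice permission admissible in classical deontic logic? arXiv:1905.07696, 2019.
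7. G. Governatori and A. Rotolo. Free choice permission in defeasible deontic logic. *JURIX 2020*. doi:10.3233/FAIA200853.
8. J. Y. Halpern. The effect of bounding the number of primitive propositions and the depth of nesting on the complexity of modal logic. *Artificial Intelligence* 75, 1995.
9. P. Hrubeš. Lower bounds for modal logics. *Journal of Symbolic Logic* 72, 2007.
10. R. E. Ladner. The computational complexity of provability in systems of modal propositional logic. *SIAM Journal on Computing* 6, 1977.
11. D. Lewis. Intensional logics without iterative axioms. *Journal of Philosophical Logic* 3, 1974.
12. E. Orlandelli. Sequent calculi and interpolation for non-normal modal and deontic logics. arXiv:1903.11342, 2019.
13. M. Piazza and A. Sabatini. A logic for default deontic reasoning. arXiv:2512.18824, 2025.
14. L. Schröder and D. Pattinson. Shallow models for non-iterative modal logics. arXiv:0802.0116, 2008.
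15. L. J. Stockmeyer. The polynomial-time hierarchy. *Theoretical Computer Science* 3, 1976.
16. M. Y. Vardi. On the complexity of epistemic reasoning. *LICS 1989*.
17. C. Wrathall. Complete sets and the polynomial-time hierarchy. *Theoretical Computer Science* 3, 1976.

## Appendix A. Proofs of the System Properties

We use the following known results.

- Truth of quantified Boolean formulas is PSPACE-complete. With $k$ alternating blocks beginning with $\exists$, it is $\Sigma^p_k$-complete [15, 17].
- Alternating polynomial time is PSPACE. With $k$ blocks beginning with $\exists$, it is $\Sigma^p_k$ [1].
- Satisfiability in $\mathbf K$ is PSPACE-hard [10].

Since $\mathbf Op$ is equivalent to $\mathbf F\neg p$, we may treat $\mathbf F$ and $\mathbf{P_s}$ as primitive. A bar denotes complement.

### A.1 Models and Specifications

**Proof of Lemma 4.1.** Two applications of $\mathbf{AFCP2_P}$ give $\mathbf{AFCP_P}$. Conversely, substitute $p\vee q$ for $q$ in $\mathbf{AFCP_P}$. By $\mathbf{RE}$ we get
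$$\mathbf{P_s}(p\vee q)\wedge\mathbf{P_w}p\wedge\mathbf{P_w}(p\vee q)\to\mathbf{P_s}p .$$
The third conjunct follows from the first by $\mathbf{D_s}$, so $\mathbf{AFCP2_P}$ follows. The same argument works for the rules, with $p\vee q$ substituted for both $q$ and $s$. Adding $\mathbf M$ to $\mathbf{FCP_2}=\mathbf{FCP_4}$ gives the last equality. ∎

We need three constructions.

*One-world models.* The structure $(\{\emptyset\},\emptyset)$ on a singleton satisfies all our schemata.

*Images.* The image of $(\mathcal F,\mathcal P)$ under a map $f:U\to U'$ consists of $\{X:f^{-1}X\in\mathcal F\}$ and $\{X:f^{-1}X\in\mathcal P\}$. Since $f^{-1}$ preserves Boolean operations, the image satisfies each of our schemata that the original satisfies.

*Gluing.* Suppose we have a structure $(\mathcal F,\mathcal P)$ on $U$ and disjoint pointed models $(\mathcal M_u,u)$ for $u\in U$. Take their union, replacing each old structure by its image under inclusion. Add a root with any valuation, and give it the image of $(\mathcal F,\mathcal P)$. By induction on formulas, truth at old worlds is unchanged. The root satisfies $\mathbf Fp$ iff $\{u\in U:\mathcal M_u,u\models p\}\in\mathcal F$, and similarly for $\mathbf{P_s}$.

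A *specification* on $U$ consists of four finite lists $\mathcal A,\mathcal B,\mathcal C,\mathcal D$ of subsets of $U$. It is *$\mathbf L$-realisable* if some $\mathbf L$-structure has
$$\mathcal A\subseteq\mathcal P,\qquad\mathcal B\cap\mathcal P=\emptyset,\qquad\mathcal C\subseteq\mathcal F,\qquad\mathcal D\cap\mathcal F=\emptyset .$$
Its *restriction* to a non-empty $U'\subseteq U$ intersects each listed set with $U'$. If a restriction is realisable, so is the original, by taking the image under inclusion.

Let $\varphi$ have positive depth, and let $\alpha_1,\dots,\alpha_m$ be the arguments of its outermost modal subformulas. A *profile* of $\varphi$ is a truth assignment that makes $\varphi$ true, defined on those subformulas and on the letters occurring outside them. For a *type* $\tau\in\{0,1\}^m$, let $\alpha^\tau$ be the conjunction of the $\alpha_j$ with $\tau_j=1$ and the negations of the others. A profile determines a specification on any non-empty set $T$ of types, with $\alpha_j$ standing for $\{\tau\in T:\tau_j=1\}$.

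**Lemma A.1.** Let $T$ be the set of types $\tau$ for which $\alpha^\tau$ is $\mathbf L$-consistent. Then $\varphi$ is $\mathbf L$-consistent iff some profile determines an $\mathbf L$-realisable specification on $T$.

**Proof of Lemmas 4.3 and A.1.** Soundness holds because the axioms are true throughout any $\mathbf L$-model and the rules preserve this property. For the rest we use induction on depth. At depth zero, one-world models suffice.

Suppose $\varphi$ has positive depth and belongs to a maximal consistent set $\Delta$. For $X\subseteq T$ put $\chi_X=\bigvee_{\tau\in X}\alpha^\tau$. Up to provable equivalence, $X\mapsto\chi_X$ preserves Boolean operations and sends the set standing for $\alpha_j$ to $\alpha_j$. By $\mathbf{RE}$, the families
$$\{X:\mathbf F\chi_X\in\Delta\},\qquad\{X:\mathbf{P_s}\chi_X\in\Delta\}$$
form an $\mathbf L$-structure. It realises the specification of the profile given by $\Delta$.

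Conversely, suppose that a profile has a realisable specification. By induction, each $\alpha^\tau$ with $\tau\in T$ has a finite $\mathbf L$-model. Gluing these gives a finite $\mathbf L$-model of $\varphi$, which is therefore consistent. ∎

### A.2 The Prohibitions Forced by a Specification

Let $\mathcal I$ be a family closed under subsets. Consider three closure conditions on $\mathcal F$.

- (u) If $X,Y\in\mathcal F$ and $X\cup Y\in\mathcal I$, then $X\cup Y\in\mathcal F$.
- (u⁺) If $X\subseteq R\in\mathcal F$, $Y\in\mathcal F$ and $X\cup Y\in\mathcal I$, then $X\cup Y\in\mathcal F$.
- (h) If $R\subseteq X\in\mathcal F\cap\mathcal I$, then $R\in\mathcal F$.

We say that they *correspond* to (o1), (o2) and (p2), respectively.

**Lemma A.2.**

1. Suppose $(\mathcal F,\mathcal P)$ satisfies (ds) and (p1), and each member of $\mathcal I$ is contained in a member of $\mathcal P$. Then each of (o1), (o2) and (p2) implies its corresponding closure condition.
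2. For any $\mathcal F$, the structure $(\mathcal F,\mathcal I\setminus\mathcal F)$ satisfies (ds) and (p1). It satisfies each of (o1), (o2) and (p2) whose corresponding closure condition holds.

**Proof.** (1) If (u) or (u⁺) fails, then $X\cup Y\in\mathcal P$ by (p1). So (o1) or (o2) gives $Y\in\mathcal P$, contradicting (ds). If (h) fails, then (p2) gives $X\in\mathcal P$, again contradicting (ds).

(2) Conditions (ds) and (p1) are immediate. In (o1) and (o2), the set $Y$ belongs to $\mathcal I$. If it belonged to $\mathcal F$, the closure condition would put $X\cup Y$ in $\mathcal F$, against the hypothesis. In (p2), the set $X$ belongs to $\mathcal I$, and $X\in\mathcal F$ would give $R\in\mathcal F$ by (h). ∎

Given a specification, put
$$\mathcal I=\{X:X\subseteq A\text{ for some }A\in\mathcal A\},\qquad\mathcal G=\mathcal C\cup(\mathcal B\cap\mathcal I),$$
$$\mathcal G'=\mathcal G\cap\mathcal I,\qquad K=\bigcup\mathcal G,\qquad K'=\bigcup\mathcal G' .$$
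For $j\ge1$, let $\mathcal F^*$ be the least family that contains $\mathcal G$ and satisfies the closure conditions corresponding to the schemata of $\mathbf L_{ijk}$.

**Lemma A.3.** Let $j\ge1$. The specification is $\mathbf L_{ijk}$-realisable iff $\mathcal F^*$ is disjoint from $\mathcal A\cup\mathcal D$ and satisfies (d) at level $k$.

If $\mathcal G'=\emptyset$ or $(i,j)=(0,1)$, then $\mathcal F^*=\mathcal G$. Otherwise $\mathcal F^*$ consists of $\mathcal G$ and the sets $X\in\mathcal I$ described below.

| $(i,j)$ | Condition on $X$ |
|---|---|
| $(0,2)$ | $X\subseteq G$ for some $G\in\mathcal G'$ |
| $(1,1)$ | $X$ is the union of a non-empty subfamily of $\mathcal G$ |
| $(1,2)$ | $X\subseteq K'$ |
| $(2,1)$ | $G\subseteq X\subseteq K$ for some $G\in\mathcal G'$ |
| $(2,2)$ | $X\subseteq K$ |

**Proof.** In any realising structure, $\mathcal G\subseteq\mathcal F$ by (p1), so $\mathcal F^*\subseteq\mathcal F$ by Lemma A.2(1). This proves necessity. If the stated conditions hold, then $(\mathcal F^*,\mathcal I\setminus\mathcal F^*)$ realises the specification by Lemma A.2(2).

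Every closure condition has a premise in $\mathcal F\cap\mathcal I$, so none applies if $\mathcal G'=\emptyset$. For $(0,1)$ there are no closure conditions. In the other cases, each listed $X$ is generated as follows.

- For $(0,2)$, apply (h).
- For $(1,1)$, apply (u) repeatedly.
- For $(1,2)$, obtain each $X\cap G$ with $G\in\mathcal G'$ by (h), and unite these sets by (u).
- For $(2,1)$, start with $G$ and adjoin each $X\cap R$ with $R\in\mathcal G$ by (u⁺).
- For $(2,2)$, obtain $\emptyset$ by (h) and proceed in the same way.

It remains to check that each described family is closed. All its members lie inside $K$, and all its members in $\mathcal I$ satisfy the condition in the table. The conditions for $(0,2)$, $(1,2)$ and $(2,2)$ pass to subsets. Those for $(1,1)$ and $(1,2)$ pass to unions. Those for $(2,1)$ and $(2,2)$ survive adjoining a subset of $K$. ∎

### A.3 The Lower Bounds

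Let $z=(z_1,\dots,z_m)$ and $y=(y_1,\dots,y_n)$ be disjoint lists of letters, with $m\ge0$ and $n\ge1$. For a letter $v$, write $v^1=v$ and $v^0=\neg v$. For a bit string $b$, write $[y=b]$ for $\bigwedge_iy_i^{b_i}$, and similarly for $z$.

Given a formula $\varphi$, take letters $t_1,\dots,t_{3n+2}$ that do not occur in $\varphi$, $z$ or $y$. Form the $3n+3$ formulas
$$t_1,\quad\neg t_1\wedge t_2,\quad\dots,\quad\neg t_1\wedge\dots\wedge\neg t_{3n+1}\wedge t_{3n+2},\quad\neg t_1\wedge\dots\wedge\neg t_{3n+2}.$$
They are satisfiable, mutually exclusive and jointly exhaustive. Call them *cells*, and name them $\lambda,\rho,\sigma$ and $\eta_i,\varepsilon_i^0,\varepsilon_i^1$ for $1\le i\le n$.

For $c\in\{0,1\}$, define the *left options*
$$g_\varphi=\lambda\vee(\sigma\wedge\neg\varphi),\qquad g_i^c=\lambda\vee\varepsilon_i^c\vee(\sigma\wedge\neg y_i^c),\qquad f_j^c=\lambda\vee(\sigma\wedge\neg z_j^c),$$
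and the *right options*
$$h_i^c=\rho\vee\eta_i\vee\varepsilon_i^{1-c}.$$
Every left option implies $\neg\rho$, and every right option implies $\neg\lambda$. Put
$$\Theta_n=\{\mathbf{P_s}\neg\rho,\ \mathbf{P_s}\neg\lambda\}\cup\{\mathbf Fg_i^c,\ \mathbf Fh_i^c:1\le i\le n,\ c\in\{0,1\}\},$$
$$\Gamma(\varphi;z;y)=\bigwedge\Theta_n\ \wedge\ \mathbf Fg_\varphi\ \wedge\ \bigwedge_{j,c}(z_j^c\to\mathbf Ff_j^c).$$
This formula contains $\varphi$ once and has $O(n(n+m))$ further symbols. Its depth is one more than that of $\varphi$. For $b\in\{0,1\}^n$, let
$$Y_b=\bigvee_ih_i^{b_i}\ \equiv\ \rho\vee\bigvee_i\eta_i\vee\bigvee_i\varepsilon_i^{1-b_i}.$$

**Lemma A.4.** Suppose a world $w$ of an $\mathbf{FCP_2}$-model satisfies $\Gamma(\varphi;z;y)\wedge[z=a]$. Then for every $b$, some world satisfies $\varphi\wedge[z=a]\wedge[y=b]$.

**Proof.** Let
$$X_b=g_\varphi\vee\bigvee_ig_i^{b_i}\vee\bigvee_jf_j^{a_j}\ \equiv\ \lambda\vee\bigvee_i\varepsilon_i^{b_i}\vee\big(\sigma\wedge\neg(\varphi\wedge[z=a]\wedge[y=b])\big).$$
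Apply Lemma A.2(1) at $w$, with $\mathcal I$ the family of sets contained in $\|\neg\rho\|$ or in $\|\neg\lambda\|$. By (u), both $\|X_b\|$ and $\|Y_b\|$ belong to $\mathcal F_w$. These sets are disjoint. The worlds outside their union are exactly those satisfying $\sigma\wedge\varphi\wedge[z=a]\wedge[y=b]$. By (d1), there is such a world. ∎

For the converse, let $U$ be the set of distinguished points of finitely many disjoint models. Assume that $U$ has at least one point in $\sigma$ and exactly one in each other cell. Identify formulas with their truth sets in $U$, and fix $a\in\{0,1\}^m$.

A *left set* is a union of one or more of $g_\varphi$, the $g_i^c$ and the $f_j^{a_j}$. A *right set* is a union of one or more of the $h_i^c$. Let $\mathcal F_a$ consist of $\emptyset$, the left sets and the right sets. Let $\mathcal I$ consist of the sets contained in $\neg\rho$ or in $\neg\lambda$, and put $\mathcal P_a=\mathcal I\setminus\mathcal F_a$.

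**Lemma A.5.**

1. The structure $(\mathcal F_a,\mathcal P_a)$ satisfies every schema of $\mathbf{FCP_2^+}$, except possibly $\mathbf{D_w}$. After gluing, a root satisfying $[z=a]$ satisfies $\Gamma(\varphi;z;y)$.
2. Any complementary pair in $\mathcal F_a$ consists of a left set $X$ and a right set $Y$, and $Y$ contains some $Y_b$. Whenever $Y_b\subseteq Y$, no point of $U$ satisfies $\sigma\wedge\varphi\wedge[z=a]\wedge[y=b]$.

**Proof.** (1) The union of a left set and a right set contains both $\lambda$ and $\rho$, so it is not in $\mathcal I$. Hence (u) holds, and Lemma A.2(2) gives (ds), (o1) and (p1). We also have $\emptyset\in\mathcal F_a$ and $U\notin\mathcal F_a\cup\mathcal I$. This gives $\mathbf O\top$, $\neg\mathbf O\bot$ and $\neg\mathbf{P_s}\top$.

The set $\neg\rho$ meets both $\lambda$ and $\eta_1$, and no member of $\mathcal F_a$ does. The set $\neg\lambda$ meets both $\rho$ and $\sigma$, and no member of $\mathcal F_a$ does. So both sets lie in $\mathcal P_a$. The required prohibitions hold by construction.

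(2) Neither member of the pair is empty, since $U\notin\mathcal F_a$. Two left sets share $\lambda$, and two right sets share $\rho$. So the pair consists of a left set $X$ and a right set $Y$.

No left set meets $\eta_i$. Hence $Y$ contains $h_i^0$ or $h_i^1$ for each $i$, and so it contains some $Y_b$.

If $Y_b\subseteq Y$, then $X$ avoids every $\varepsilon_i^{1-b_i}$. It is therefore a union of sets among $g_\varphi$, the $g_i^{b_i}$ and the $f_j^{a_j}$. A point satisfying $\sigma\wedge\varphi\wedge[z=a]\wedge[y=b]$ would lie in none of these and in no right set. This contradicts $X\cup Y=U$. ∎

**Lemma A.6.** Let $\mathbf L$ be $\mathbf{FCP_2}$ or $\mathbf{FCP_2^+}$. Then $\Gamma(\varphi;z;y)\wedge[z=a]$ is $\mathbf L$-satisfiable iff $\varphi\wedge[z=a]\wedge[y=b]$ is $\mathbf L$-satisfiable for every $b$.

**Proof.** The forward direction is Lemma A.4. Conversely, choose a pointed $\mathbf L$-model of $\varphi\wedge[z=a]\wedge[y=b]$ for each $b$. The cell letters are fresh, so we may reset them to make $\sigma$ true at each chosen point. Add a one-world model for each other cell. By Lemma A.5(2), $\mathcal F_a$ has no complementary pair. By Lemma A.5(1), gluing gives the required $\mathbf L$-model. ∎

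**Proof of the lower bounds in Theorem 4.4.** Let
$$\Phi=\exists x_0\,\forall y_1\,\exists x_1\cdots\forall y_d\,\exists x_d\ \theta,$$
where the $x_k$ and $y_k$ now denote disjoint non-empty blocks of letters. Let $z_k$ be the list $(x_0,y_1,x_1,\dots,y_k,x_k)$. Define
$$\varphi_d=\theta,\qquad\varphi_{k-1}=\Gamma(\varphi_k;z_{k-1};y_k),$$
using new cell letters at each step. Then $\varphi_0$ has depth $d$. It is computable in time polynomial in the length of $\Phi$, uniformly in $d$, because each $\varphi_k$ occurs once in $\varphi_{k-1}$.

We claim that, in both $\mathbf{FCP_2}$ and $\mathbf{FCP_2^+}$, the formula $\varphi_k\wedge[z_k=a]$ is satisfiable iff $\forall y_{k+1}\exists x_{k+1}\cdots\forall y_d\exists x_d\,\theta$ is true at $a$. This is clear for $k=d$. By Lemma A.6, $\varphi_{k-1}\wedge[z_{k-1}=a]$ is satisfiable iff for every $b$ there is an $a'$ such that $\varphi_k\wedge[z_k=(a,b,a')]$ is satisfiable. The claim follows by downward induction.

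If $\Phi$ is true, then $\varphi_0$ is $\mathbf{FCP_2^+}$-consistent. If $\Phi$ is false, then $\varphi_0$ is $\mathbf{FCP_2}$-inconsistent, by Lemma 4.3. So the reduction works for every intermediate system. It gives $\Sigma^p_{2d+1}$-hardness for fixed $d$, and PSPACE-hardness for unbounded $d$. ∎

**Proof of the lower bound in Theorem 4.5.** Take $z$ empty. Lemma A.6 with $\varphi=\top$ shows that $\Theta_n$ is consistent.

Let $\theta(y,x)$ be propositional. Since $g_\theta$ implies $\neg\rho$, schemata $\mathbf{AFCP2_P}$ and $\mathbf{D_s}$ give
$$\Theta_n\vdash\mathbf{P_s}g_\theta\leftrightarrow\neg\mathbf Fg_\theta .$$
Hence $\Theta_n\vdash\mathbf{P_s}g_\theta$ iff $\Gamma(\theta;\emptyset;y)$ is inconsistent. By Lemma A.6, this holds iff $\exists y\,\forall x\,\neg\theta$ is true. ∎

**Proof of Theorem 4.6.** (a) Take $\mu_n=\Gamma(\top;\emptyset;y)$. It is satisfiable by Lemma A.6. By Lemma A.4, each of its models contains all $2^n$ valuations of $y$.

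(b) Take $m=n$, and put
$$\varphi=\neg\bigwedge_i(z_i\leftrightarrow y_i),\qquad\nu_n=\neg\Gamma(\varphi;z;y).$$
Lemma A.4 with $b=a$ shows that $\Gamma(\varphi;z;y)$ is unsatisfiable. So $\nu_n$ is a theorem.

Fix a set $U$ of one-world models. It has one point in $\sigma$ for each valuation of $(z,y)$, and one point in each other cell. For each $a$, let $\mathcal M_a$ be obtained by gluing with $(\mathcal F_a,\mathcal P_a)$ and a root satisfying $[z=a]$. Then $\nu_n$ fails at the root. For any formula $p$, of any depth, the set $\|p\|\cap U$ does not depend on $a$.

Consider a complementary pair in $\mathcal F_a$, with right set $Y$. For each $b\ne a$, some point of $U$ satisfies $\sigma\wedge\varphi\wedge[z=a]\wedge[y=b]$. By Lemma A.5(2), $Y$ therefore contains $Y_a$ and no other $Y_b$. If $Y$ contained some $h_i^{1-a_i}$, flipping the $i$-th bit of $a$ would give another such $b$. Hence $Y=Y_a$.

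All axioms other than instances of $\mathbf{D_w}$ are true throughout $\mathcal M_a$, and both rules preserve this property. So any proof of $\nu_n$ contains an instance $\neg(\mathbf Op\wedge\mathbf O\neg p)$ that fails in $\mathcal M_a$, necessarily at the root. For this instance, $\|p\|\cap U$ is $Y_a$ or its complement. The sets $Y_a$ are distinct and all contain $\rho$, so the instance determines $a$. The proof thus contains $2^n$ distinct instances.

For another finite axiomatisation, fix an $\mathbf{FCP_2}$-proof of each of its schemata. By substitution, each instance of a schema has a proof with a bounded number of instances of $\mathbf{D_w}$. The bound $\Omega(2^n)$ follows.

(c) List the options $g_i^c$ and $h_i^c$ as $e_1,\dots,e_{4n}$, with $e_{4n}=g_1^0$. Their disjunction is a tautology. Put $Z_k=\neg\rho\wedge(e_k\vee\dots\vee e_{4n})$. Then
$$Z_1\equiv\neg\rho,\qquad Z_k\equiv(\neg\rho\wedge e_k)\vee Z_{k+1}\ \ (k<4n),\qquad Z_{4n}\equiv g_1^0 .$$
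By $\mathbf{IFCP_O}$ and $\mathbf{RE}$, each implication $\mathbf{P_s}Z_k\wedge\mathbf Fe_k\to\mathbf{P_s}Z_{k+1}$ has a proof with a bounded number of lines. So $\bigwedge\Theta_n\to\mathbf{P_s}g_1^0$ has a proof with $O(n)$ lines. Since $\mathbf Fg_1^0\in\Theta_n$, schema $\mathbf{D_s}$ then gives $\nu_n$. ∎

### A.4 The Upper Bounds

**Proof of the upper bounds in Theorems 4.4 and 4.5.** Given a specification, a *certificate* $\gamma$ is one of the following.

- A member $C$ of $\mathcal C$. Its value is $v(\gamma)=C$, and its defect is $\delta(\gamma)=\emptyset$.
- A pair $(\mathcal S,A)$ with $\emptyset\ne\mathcal S\subseteq\mathcal B\cup\mathcal C$ and $A\in\mathcal A$. Its value is $v(\gamma)=\bigcup\mathcal S$, and its defect is $\delta(\gamma)=(\bigcup\mathcal S)\setminus A$.

By Lemma A.3, the family $\mathcal F^*$ for $\mathbf L_{111}$ consists of the values of certificates with empty defect. The specification is therefore realisable iff all the following *tests* are non-empty:
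$$\delta(\gamma)\cup\big(v(\gamma)\mathbin\triangle E\big),\qquad\delta(\gamma)\cup\delta(\gamma')\cup\big(v(\gamma)\mathbin\triangle\overline{v(\gamma')}\big).$$
Here $\gamma$ and $\gamma'$ range over certificates, $E$ ranges over $\mathcal A\cup\mathcal D$, and $\triangle$ is symmetric difference. Each test is a Boolean term of polynomial size in the listed sets. Whether a type satisfies it can be read from the bits of that type.

By Lemma A.1, the following alternating procedure decides satisfiability. At depth zero, guess a satisfying assignment. Otherwise:

1. Existentially choose a profile.
2. Universally choose a test, accepting if there are none.
3. Existentially choose a type $\tau$ that satisfies the test, and continue with $\alpha^\tau$.

Each formula reached is a conjunction of subformulas of the input and their negations, and its depth is smaller than that of the previous one. So the procedure takes polynomial time, which gives PSPACE. Step 3 merges with the next existential choice. At depth $d$ the pattern is thus $\exists(\forall\exists)^d$, which gives $\Sigma^p_{2d+1}$.

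A conjunction of deontic literals has at most one profile, so its satisfiability is in $\Pi^p_2$. Applying this to $\bigwedge\Theta\wedge\neg\mathbf{P_s}q$ completes Theorem 4.5. ∎

For the other systems, polynomially many tests suffice. The *inclusion pattern* of a specification records which listed sets are contained in which.

**Lemma A.7.** Let $\mathbf L$ be as in Theorem 4.7. From the inclusion pattern of a specification, one can compute in polynomial time a list of Boolean terms in its sets such that the specification is $\mathbf L$-realisable iff all these terms denote non-empty sets.

**Proof.** Write $[S,S']$ for the possibly empty interval $\{X:S\subseteq X\subseteq S'\}$. We use three equivalences.

- $E\notin[S,S']$ iff $(S\setminus E)\cup(E\setminus S')\ne\emptyset$.
- No member of $[S,S']$ has its complement in $[Q,Q']$ iff $(S\cup\overline{Q'})\setminus(S'\cap\overline Q)\ne\emptyset$.
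- No members of $[S,S']$ and $[Q,Q']$ have union $U$ iff $(S\setminus S')\cup(Q\setminus Q')\cup\overline{S'\cup Q'}\ne\emptyset$.

Suppose a family is a union of polynomially many intervals whose endpoints are given by terms. Then avoiding a listed set, (d1) and (d2) can each be expressed for that family by polynomially many tests. In every case below, the inclusion pattern determines which terms are needed.

*Case $j\ge1$ and $(i,j)\ne(1,1)$.* By Lemma A.3, $\mathcal F^*$ is such a union. Its intervals have the forms $[G,G]$, $[\emptyset,G]$, $[\emptyset,A\cap K']$, $[G,A\cap K]$ and $[\emptyset,A\cap K]$.

*Case $j=0$.* For $A\in\mathcal A$, define
$$N_A=\begin{cases}\emptyset&\text{if }i=0,\\ \bigcup\{C\in\mathcal C:C\subseteq A\}&\text{if }i=1,\\ \bigcup\mathcal C&\text{if }i=2,\end{cases}\qquad\qquad\mathcal P^*=\bigcup_{A\in\mathcal A}[A\setminus N_A,\,A].$$
We show that every realising structure has $\mathcal P^*\subseteq\mathcal P$. This is clear for $i=0$. Let $Y\in[A\setminus N_A,A]$. For $i=1$, the set $A$ is the union of $Y$ and some members of $\mathcal C$. For $i=2$, it is the union of $Y$ and some subsets of members of $\mathcal C$. Dropping these sets one at a time by (o1) or (o2) gives $Y\in\mathcal P$.

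Conversely, $(\mathcal C,\mathcal P^*)$ satisfies (o) at level $i$, since any set that can be dropped from a member of $[A\setminus N_A,A]$ lies inside $N_A$. So the specification is realisable iff $\mathcal P^*$ avoids $\mathcal B\cup\mathcal C$, while $\mathcal C$ avoids $\mathcal D$ and satisfies (d) at level $k$. These are conditions on intervals.

*Cases $\mathbf L_{110}$ and $\mathbf L_{112}$.* For a listed set $E$, put $K_E=\bigcup\{G\in\mathcal G:G\subseteq E\}$. By Lemma A.3, the requirement $E\notin\mathcal F^*$ behaves as follows.

- If $E\in\mathcal G$, it fails, and we use the test $\emptyset$.
- Otherwise, if $E\in\mathcal I$ and $E$ contains a member of $\mathcal G$, it is the test $E\setminus K_E$.
- In the remaining cases it holds.

Now consider $\mathcal G$ together with the sets $K_A$, for those $A\in\mathcal A$ that contain a member of $\mathcal G$. These sets belong to $\mathcal F^*$, and every member of $\mathcal F^*$ lies inside one of them. So (d2) needs to be tested only on them.

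*Case $\mathbf{FCP_3}$.* Suppose first that $\mathcal A=\emptyset$. Take $\mathcal F^*=\bigcup_{C\in\mathcal C}[\emptyset,C]$ and $\mathcal P^*=\emptyset$.

If $\mathcal A\ne\emptyset$, then $\mathbf M$ forces $U\in\mathcal P$ in any realising structure. By (p1), $\mathbf M$ and Lemma A.2, its $\mathcal F$ contains $\mathcal B\cup\mathcal C$ and is closed under subsets and binary unions. Take $\mathcal F^*=[\emptyset,\bigcup(\mathcal B\cup\mathcal C)]$, or the empty family if both lists are empty. Let $\mathcal P^*$ consist of all other sets.

In both cases every realising $\mathcal F$ contains $\mathcal F^*$, and $(\mathcal F^*,\mathcal P^*)$ satisfies (ds), (o1), (p1) and $\mathbf M$. So the specification is realisable iff $\mathcal F^*$ avoids $\mathcal A\cup\mathcal D$ and satisfies (d1). ∎

**Proof of Theorem 4.7.** Take a realisable specification. Choose one point in each test of Lemma A.7, one in each non-empty difference of two listed sets, and one arbitrary point. The restriction to these polynomially many points has the same inclusion pattern, and hence the same tests. The tests remain non-empty, so the restriction is realisable.

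By Lemma A.1 we can therefore proceed as follows. Guess a profile and a non-empty set of polynomially many types. Check realisability on this set in polynomial time, using Lemma A.7. Then check each corresponding $\alpha^\tau$ recursively. The procedure is sound because realisability of a restriction implies realisability of the original.

At fixed depth the recursion tree has polynomial size. This gives membership in NP and, by gluing, a model with polynomially many worlds. NP-hardness is inherited from propositional logic. At unbounded depth, a depth-first traversal uses polynomial space.

It remains to prove PSPACE-hardness for $\mathbf{FCP_1}$ and $\mathbf{FCP_3}$. Every $\mathbf{FCP_3}$-model is an $\mathbf{FCP_1}$-model, since closure of $\mathcal F$ under subsets turns (o1) and (p1) into (o2) and (p2). Put $\kappa=\mathbf{P_s}\top\wedge\mathbf O\top$. Translate formulas of $\mathbf K$ by $(\Box p)^*=\mathbf O(\kappa\to p^*)$, leaving letters and Boolean connectives unchanged.

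Suppose $p$ holds at a world of a Kripke model with relation $R$. Add a world $e$ with $\mathcal F_e=\mathcal P_e=\emptyset$. At each old world $w$, let $\mathcal F_w$ consist of the sets disjoint from $R(w)\cup\{e\}$, and let $\mathcal P_w$ consist of all other sets. This is an $\mathbf{FCP_3}$-model in which $\kappa$ holds exactly at the old worlds. By induction on formulas, it satisfies $\kappa\wedge p^*$.

Conversely, take a finite $\mathbf{FCP_1}$-model of $\kappa\wedge p^*$. At each $\kappa$-world $w$, the family $\mathcal F_w$ is non-empty, and by Lemma A.2 it is closed under subsets and unions. So it is the power set of some $K_w$. The $\kappa$-worlds with $R(w)=\|\kappa\|\setminus K_w$ form a Kripke model of $p$, again by induction. Thus $p\mapsto\kappa\wedge p^*$ reduces satisfiability in $\mathbf K$ to both problems. ∎

**Proof of Corollary 4.8.** In $\mathbf{ECD}$ a specification has only the lists $\mathcal C$ and $\mathcal D$. It is realisable iff the family of unions of non-empty subfamilies of $\mathcal C$ avoids $\mathcal D$ and satisfies (d1). The alternating procedure above applies, with these subfamilies as certificates and with empty defects.

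For hardness, delete the two permissions from $\Gamma$. Lemma A.4 still holds, with $\mathbf C$ in place of (u). For the converse, let $\mathcal F_a$ consist of all unions of one or more left or right sets. This family is closed under binary unions, and each member contains $\lambda$ or $\rho$. In a complementary pair, one member therefore contains $\lambda$ but not $\rho$, and the other contains $\rho$ but not $\lambda$. So they are a left set and a right set, and the rest of the proof of Lemma A.5(2) applies. Lemma A.6 and the reduction from quantified Boolean formulas then go through unchanged. ∎
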